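# The Moments of Stein Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein Points approximate a distribution with an un-normalised density by greedy minimisation of a kernel Stein discrepancy (KSD). Their known guarantee is weak convergence, and for the standard kernels a small KSD does not control second moments. We ask whether Stein Points nevertheless recover the mean and covariance of the target, and prove that they do. For dissipative targets with Lipschitz score, in every dimension, the unmodified greedy algorithm converges in the $q$-Wasserstein distance for $q=2$ with the inverse log kernel, for some $q>2$ with the inverse multiquadric kernel, and for every $q$ with Gaussian and Matérn kernels. These conclusions do not follow from the algorithm's discrepancy bound, and the proofs use the order in which points are selected. We also show that the algorithm is consistent at every optimisation tolerance exactly when the score is coercive, and that for Student targets in three or more dimensions every sufficiently accurate run escapes to infinity.

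## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$ whose density $p$ is known up to a constant. We seek a sequence of points for which

$$\frac1n\sum_{i=1}^n h(x_i)\;\to\;\int h\,\mathrm dP \tag{1}$$

for a large class of functions $h$. In Bayesian computation the first integrals reported are usually the posterior mean and covariance, so this class should contain the quadratics.

Chen et al. (2018) introduced *Stein Points*, in which each new point minimises the KSD of the enlarged point set. They established (1) in two steps: the algorithm drives the KSD to zero, and, for a base kernel with sufficiently heavy tails, a vanishing KSD implies weak convergence. This covers bounded continuous $h$. The same two steps underlie Stein Point MCMC (Chen et al., 2019) and Stein thinning (Riabiz et al., 2022).

The second step cannot deliver the covariance. Kanagawa et al. (2022) proved that the standard KSDs do not control it, and constructed growing kernels that do. That result concerns arbitrary sequences of measures. It leaves open whether the points that the greedy algorithm actually selects have the right moments. The experiments of Chen et al. (2018) raise the same question, since they are scored in a Wasserstein distance that the accompanying theory does not cover.

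**Our Contribution.** This paper establishes the following.

- Greedy Stein Points recover the mean and covariance with the inverse multiquadric and inverse log kernels. With Gaussian and Matérn kernels they recover every moment, although the corresponding KSDs need not even control weak convergence. This is the main result, Theorem 4.
- For every radial base kernel, the algorithm is consistent at all tolerances if and only if $|\nabla\log p(x)|\to\infty$ as $|x|\to\infty$ (Theorem 2). For Student targets, accurate optimisation forces it to fail (Theorem 3).
- Any positive multiple of the regulariser that distinguishes the greedy algorithm from herding removes the need to truncate the search domain. Without the regulariser, herding can diverge (Theorem 1).

**Outline.** Section 2 gives background and Section 3 describes the algorithms. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Supplement.

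## 2 Background

Throughout, $p>0$ and the score $b=\nabla\log p$ is $L$-Lipschitz. We call $P$ *dissipative* if, for some $\kappa>0$,

$$-b(x)\cdot x\ge\kappa|x|^2\quad\text{for all large }|x| .$$

In that case $|b(x)|\asymp|x|$ at infinity and $P$ has all moments. The distantly dissipative targets of Chen et al. (2018) are dissipative.

We write $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. Convergence in the Wasserstein distance $W_q$ is equivalent to weak convergence together with uniform integrability of $|x|^q$. It is also equivalent to (1) for all continuous $h=O(1+|x|^q)$ (Villani, 2003, Thm. 7.12).

### 2.1 Base Kernels

A *radial kernel* will mean $k(x,y)=\Phi(x-y)=\gamma(|x-y|^2)$ with

$$\gamma(r)=\int e^{-tr}\,\nu(\mathrm dt),$$

where $\nu$ is a probability measure on $(0,\infty)$ with finite mean. Four families are of particular interest:

- inverse log: $\gamma(r)=(1+\log(1+r)/\alpha)^{\beta}$, with $\alpha>0>\beta$;
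- inverse multiquadric (IMQ): $\gamma(r)=(1+r/\alpha)^{-s/2}$, with $\alpha,s>0$;
- Matérn, of smoothness greater than one;
- Gaussian.

Up to a constant factor, the first two families contain the translation-invariant kernels used by Chen et al. (2018).

### 2.2 Kernel Stein Discrepancy

The Langevin Stein operator is $\mathcal Tg=b\cdot g+\nabla\cdot g$. With $z=x-y$, the associated Stein kernel (Oates et al., 2017) is

$$k_0(x,y)=\Phi(z)\,b(x)\cdot b(y)+\nabla\Phi(z)\cdot(b(y)-b(x))-\Delta\Phi(z). \tag{2}$$

In particular $k_0(x,x)=|b(x)|^2+\sigma$, where $\sigma=-\Delta\Phi(0)$. The KSD of $\mu_n$ (Chwialkowski et al., 2016; Liu et al., 2016; Gorham & Mackey, 2017) is

$$D_n=\frac1n\Big(\sum_{i,j\le n}k_0(x_i,x_j)\Big)^{1/2}.$$

It is the norm of the functional $g\mapsto\int\mathcal Tg\,\mathrm d\mu_n$ on vector fields whose components lie in the reproducing kernel Hilbert space (RKHS) of $k$.

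### 2.3 Convergence Control

Gorham & Mackey (2017) showed that the IMQ KSD with $s<2$ controls weak convergence to distantly dissipative targets. They also showed that Gaussian and Matérn KSDs fail to do so for $d\ge3$, even when $P$ is Gaussian. Chen et al. (2018) obtained control for the inverse log kernel. Barp et al. (2024) weakened the dissipativity assumption for suitably matched kernels and proved that standard KSDs fail for heavy-tailed targets.

Kanagawa et al. (2022, Prop. 3.1) proved that a KSD with $k_0(x,x)^{1/2}=O(1+|x|^{q'})$ does not control $W_q$ for any $q>q'$. Thus no kernel of Section 2.1 controls any $W_q$ with $q>1$. Liu et al. (2026) survey this literature.

## 3 Methods

We study existing algorithms, written in a form that includes both of those in Chen et al. (2018).

### 3.1 Greedy and Herding Algorithms

For $\lambda\in[0,1]$ let

$$J^\lambda_j(x)=\lambda\,k_0(x,x)+2\sum_{i<j}k_0(x_i,x),\qquad J_j=J_j^1 .$$

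For $\delta\ge0$, a *$(\lambda,\delta)$-Stein sequence* has an arbitrary first point and satisfies

$$J_j^\lambda(x_j)\le\inf_{x\in\mathbb R^d}J_j^\lambda(x)+\delta\qquad(j\ge2). \tag{3}$$

The case $\lambda=1$ is the untruncated greedy algorithm, with the tolerance allowed in Chen et al. (2018, Thm. 2). We call its output a *greedy sequence*. The case $\lambda=0$ is untruncated Stein herding.

### 3.2 Stein Thinning

Stein thinning (Riabiz et al., 2022) minimises $J_j$, for $j=1,\dots,n$, over a given list of candidates $y_1,\dots,y_N$.

## 4 Theoretical Results

We consider in turn the discrepancy, weak convergence and moments. The base kernel is always radial.

### 4.1 Discrepancy Control

Chen et al. (2018) regard $k_0(x,x)$ as a regulariser, and truncate the search domain when it is absent. The first result, proved in Section A.2, shows that the transition occurs exactly at $\lambda=0$.

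**Theorem 1 (Any Regularisation Suffices).** *If $\lambda\in(0,1]$, every $(\lambda,\delta)$-Stein sequence satisfies*

$$D_n=O(n^{-1/2})\qquad\text{and}\qquad\frac1n\sum_{i\le n}|b(x_i)|^2=O(1).$$

*If $P$ is dissipative and $k$ is Gaussian, then for every $\delta>0$ there is a $(0,\delta)$-Stein sequence with $D_n\to\infty$.*

For $\lambda=1$, the rate for $D_n$ is the classical averaging argument for greedy approximation (Jones, 1992).

### 4.2 Distributional Convergence

Whether a KSD controls weak convergence depends on the tails of the kernel. The next result, proved in Section A.3, gives a criterion for the algorithm in which the kernel plays no part.

**Theorem 2 (Coercivity Characterises Consistency).** *Fix $\lambda\in(0,1]$ and a first point $x_1$. The following are equivalent:*

1. *$|b(x)|\to\infty$ as $|x|\to\infty$;*
2. *for every $\delta\ge0$, every $(\lambda,\delta)$-Stein sequence started at $x_1$ has $\mu_n\Rightarrow P$.*

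The counterexamples behind Theorem 2 use a large tolerance. Better optimisation is not a remedy, as the following result, proved in Section A.4, shows.

**Theorem 3 (Escape for Student Targets).** *Let $d\ge3$, let $p(x)\propto(f+|x|^2)^{-(f+d)/2}$ with $f>0$, and let $\Phi(z)=(1+|z|^2)^{-1/2}$. There are $c,\eta>0$ with the following property. If $x_1=0$ is the mode, and*

$$J_j(x_j)\le\inf J_j+\delta_j\quad(j\ge2),\qquad\delta_j>0,\qquad\sum_{j\ge2}\sqrt{\delta_j}\le\eta,$$

*then $|x_j|\ge c\,\delta_j^{-1/2}$ for all $j\ge2$. In particular $|x_j|\to\infty$.*

Bénard et al. (2023) showed that small samples in regions of low score can have misleadingly small KSD. In Theorem 3 the attraction to such regions persists at every sample size.

### 4.3 Moment Convergence

The main result is proved in Section A.5.

**Theorem 4 (Moments of Stein Points).** *Let $P$ be dissipative. Every greedy sequence, with any tolerance $\delta\ge0$, satisfies $W_q(\mu_n,P)\to0$ in each of the following cases:*

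*(a) any radial kernel, and $q<2$;*

*(b) a Gaussian or Matérn kernel, and any $q<\infty$;*

*(c) an IMQ kernel, and $q<2+\theta$, where $\theta>0$ depends only on $P$ and $k$;*

*(d) an inverse log kernel, and $q\le2$.*

*In cases (b)–(d), the empirical mean and covariance therefore converge to those of $P$.*

Cases (b)–(d) cannot be deduced from $D_n=O(n^{-1/2})$. Appending a single point at distance $\sqrt n$ preserves that rate and shifts the second moment by about one. The proof has to show that the algorithm does not produce such outliers.

A distant point is selected only if the earlier points attract it strongly enough to offset the cost $k_0(x,x)$. For light-tailed kernels this is impossible beyond radius $O(\log n)$. For the other two kernels, attraction can be passed outwards from one dyadic shell to the next. We show that with the IMQ kernel a fixed fraction is lost at each shell. With the inverse log kernel the argument is more delicate, and rests on the divergence of the harmonic series.

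Cases (a)–(c) use only an upper bound on $J_j(x_j)$, so they extend to thinning.

**Corollary 5 (Moments under Stein Thinning).** *Let $P$ be dissipative. For each $n$, thin a list of $N\ge n$ candidates to $n$ points. Suppose that, for a fixed $B$, each list has $\frac1N\sum_ik_0(y_i,y_i)\le B$ and squared KSD at most $B/N$. Then conclusions (a)–(c) hold as $n\to\infty$.*

## 5 Conclusion

Stein Points have stronger convergence properties than their discrepancy can certify, and no change of kernel is needed to recover the covariance. The guarantees obtained here improve as the kernel's tails become lighter, which is the reverse of the ordering for convergence control by the KSD itself. The obstruction to consistency is a score that fails to grow.

Several questions remain. We have not determined the best $\theta$, nor shown that higher moments actually diverge for the IMQ or inverse log kernels. We give no rate in $W_q$. The IMQ score kernel of Chen et al. (2018) is not translation invariant and is not covered.

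---

# Supplement

## A Proofs of the Theoretical Results

Write $b_i=b(x_i)$ and

$$E(I)=\sum_{i,l\in I}k_0(x_i,x_l),\qquad E_j=E(\{1,\dots,j\})=j^2D_j^2,\qquad F_j(x)=\sum_{i\le j}k_0(x_i,x).$$

A superscript $t$ indicates that the base kernel is replaced by $e^{-t|x-y|^2}$, so that $E(I)=\int E^t(I)\,\nu(\mathrm dt)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $j$.

### A.1 Preliminary Lemmas

**Lemma 6 (Bounded Increments).** *Every $(\lambda,\delta)$-Stein sequence satisfies $J_j^\lambda(x_j)\le A$ for all $j$, where $A=\max\{k_0(x_1,x_1),\,\sigma+2dL+\delta\}$.*

*Proof.* For a smooth compactly supported $0\le\chi\le1$, integration by parts gives

$$\int\chi^2|b|^2\,\mathrm dP=-\int(\chi^2\,\nabla\cdot b+2\chi\nabla\chi\cdot b)\,\mathrm dP\le dL+\tfrac12\int\chi^2|b|^2\,\mathrm dP+2\|\nabla\chi\|_\infty^2 .$$

Dilating $\chi$ shows that $\int|b|^2\,\mathrm dP\le2dL$. Since $b$ is integrable and $\Phi$ has bounded continuous derivatives up to order two, $\int k_0(x,\cdot)\,\mathrm dP=0$ (Gorham & Mackey, 2017, Prop. 1). Hence $\inf J_j^\lambda\le\int J_j^\lambda\,\mathrm dP\le\sigma+2dL$. ∎

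The next lemma is analogous to the stability estimates of statistical mechanics (Ruelle, 1970). Its covering step is borrowed from kernel regression (Devroye & Wagner, 1980).

**Lemma 7 (Counting Points).** *For every $\epsilon\in(0,1)$ and all $x_1,\dots,x_n$,*

$$(1-\epsilon)\sum_{i\le n}|b_i|^2\le E_n+C_\epsilon n. \tag{4}$$

*If $P$ is dissipative, then for all $K,R\ge1$,*

$$\#\{i\le n:R\le|x_i|<2R\}\le C\sqrt{E_n}\,R^{d/2-1}+C_K\,nR^{-K}. \tag{5}$$

*Proof.* Fix $[t_1,t_2]\subset(0,\infty)$ of $\nu$-mass $\nu_0>0$. Some $t$ in this interval has $E_n^t\le E_n/\nu_0$. Put

$$k_{il}=e^{-t|x_i-x_l|^2},\qquad\omega_i=\sum_{l\le n}k_{il}\ge1,\qquad m_i=(L+2t)\sum_{l\le n}\frac{k_{il}}{\omega_i}|x_l-x_i| .$$

For an index set $I$, let $g(y)=\sum_{i\in I}\omega_i^{-1}b_i\,e^{-t|y-x_i|^2}$. By the inequality $2u\cdot v\le|u|^2+|v|^2$, its squared norm in the Gaussian RKHS is at most $\sum_{i\in I}|b_i|^2/\omega_i$. Moreover,

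$$\sum_{l\le n}\mathcal Tg(x_l)=\sum_{i\in I}\sum_{l\le n}\frac{k_{il}}{\omega_i}\,b_i\cdot\big(b_l-2t(x_l-x_i)\big)\ge\sum_{i\in I}\big(|b_i|^2-|b_i|m_i\big).$$

Therefore

$$\sum_{i\in I}|b_i|^2\le\Big(\frac{E_n}{\nu_0}\sum_{i\in I}\frac{|b_i|^2}{\omega_i}\Big)^{1/2}+\sum_{i\in I}|b_i|m_i. \tag{6}$$

The sum of $1/\omega_i$ over the points in any unit cube is at most $e^{td}$. Tiling $\mathbb R^d$ by unit cubes $\square$ and using Jensen's inequality, we obtain

$$\sum_im_i^K\le C_K\sum_{l\le n}\sum_\square\sup_{x\in\square}|x-x_l|^Ke^{-t|x-x_l|^2}\le C_Kn,$$

uniformly for $t\in[t_1,t_2]$.

With $I=\{1,\dots,n\}$, inequality (6) now gives $(\sum_i|b_i|^2)^{1/2}\le(E_n/\nu_0)^{1/2}+C\sqrt n$. Since $\nu_0$ can be taken arbitrarily close to one, (4) follows.

Inequality (5) is trivial for bounded $R$. For large $R$, let $I$ index the points in the shell. Then $\kappa R\le|b_i|\le CR$ on $I$ and $\sum_{i\in I}1/\omega_i\le CR^d$. Separating the cases $m_i\le\kappa R/2$ and $m_i>\kappa R/2$ gives $|b_i|m_i\le\frac12|b_i|^2+C_KR^{2-K}m_i^K$. Substitution into (6) proves (5). ∎

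The spectral density of $\Phi$ is a mixture of Gaussian densities, so it is bounded below on each ball. Consequently, if $g$ is a Schwartz vector field whose Fourier transform is supported in a fixed ball, its RKHS norm is at most $C\|g\|_{L^2}$, and

$$\Big|\sum_{i\le j}\mathcal Tg(x_i)\Big|\le C\sqrt{E_j}\,\|g\|_{L^2}. \tag{7}$$

We call such fields *band-limited*. Their use follows Gorham & Mackey (2017). The next fact is known (Barp et al., 2024), and we include the short proof.

**Lemma 8 (Identifying the Limit).** *If $(\mu_n)$ is tight and $D_n\to0$, then $\mu_n\Rightarrow P$.*

*Proof.* Let $\mu$ be a weak limit point. Since $b$ grows at most linearly, $\mathcal T$ maps Schwartz fields continuously into the bounded continuous functions. By (7), $\int\mathcal Tg\,\mathrm d\mu=0$ for band-limited $g$. By density this holds for Schwartz $g$, and by mollification for $g\in C^1_c$. Taking $g=h/p$ gives $\int(\nabla\cdot h)\,p^{-1}\mathrm d\mu=0$ for all $h\in C_c^\infty$. Thus $p^{-1}\mu$ is a multiple of Lebesgue measure, and $\mu=P$. ∎

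**Lemma 9 (Nearby Points Repel).** *Let $P$ be dissipative and let $k$ belong to one of the four families of Section 2.1. There are $c_0\in(0,\frac12]$ and $R_0$ such that*

$$b(x)\cdot b(y)\ge0\quad\text{and}\quad k_0(x,y)\ge0\qquad\text{whenever }|x|\ge R_0,\ |x-y|\le c_0|x| .$$

*For Gaussian and Matérn kernels, $k_0(x,y)\ge-Ce^{-c|x|}$ for all $|x|\ge R_0$ and all $y$.*

*Proof.* All four families satisfy $|z||\nabla\Phi(z)|+|\Delta\Phi(z)|\le C(1+|z|^2)\Phi(z)$. By (2),

$$k_0(x,y)\ge\Phi(z)\big(b(x)\cdot b(y)-C(1+|z|^2)\big).$$

For small $c_0$ and large $|x|$ we have $b(x)\cdot b(y)\ge|b(x)|(|b(x)|-L|z|)\ge\kappa^2|x|^2/2$, which gives the first claim. If $|z|>c_0|x|$, then $|b(x)|+|b(y)|\le C|z|$, so $|k_0(x,y)|\le C(1+|z|^2)\Phi(z)$. This gives the second claim. ∎

### A.2 Proof of Theorem 1: Any Regularisation Suffices

By Lemma 6,

$$E_n=\sum_{j\le n}\big(J_j^\lambda(x_j)+(1-\lambda)k_0(x_j,x_j)\big)\le(A+\sigma)n+(1-\lambda)\sum_{j\le n}|b_j|^2 .$$

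Combining this with (4) for $\epsilon=\lambda/2$ gives $\sum_{j\le n}|b_j|^2\le Cn$, and hence $E_n\le Cn$.

For the counterexample, take $c,C$ from the last claim of Lemma 9. Each $k_0(x_i,\cdot)$ vanishes at infinity. We can therefore choose $x_1,x_2,\dots$ successively with

$$|x_j|\ge\max(R_0,j^2),\qquad Ce^{-c|x_j|}\le2^{-j}\delta/4,\qquad F_{j-1}(x_j)\le\delta/4 .$$

Then $\inf J_j^0\ge-\delta/2$ and $J_j^0(x_j)\le\delta/2$, so (3) holds. By (4), $E_n\ge cn^4-Cn$, so $D_n\to\infty$. ∎

### A.3 Proof of Theorem 2: Coercivity Characterises Consistency

If $|b(x)|\to\infty$, Theorem 1 shows that $(\mu_n)$ is tight and $D_n\to0$. Lemma 8 then applies.

Otherwise $b$ is bounded on some unbounded set. The function $\Psi=\Phi+|\nabla\Phi|+|\Delta\Phi|$ is bounded, and it vanishes at infinity by dominated convergence. Choose $r_j\ge1$ with $\Psi(z)\le2^{-j}$ for $|z|\ge r_j$. Then choose $x_2,x_3,\dots$ in the unbounded set so that the balls $B(x_j,r_j)$, $j\ge1$, are disjoint. It follows that $\sum_i\Psi(x-x_i)\le C$ for every $x$.

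By (2), $|F_j(x)|\le C(1+|b(x)|)$ uniformly in $j$ and $x$. Hence

$$J_j^\lambda(x)\ge\lambda|b(x)|^2-C(1+|b(x)|)\ge-C',\qquad J_j^\lambda(x_j)\le C' .$$

This is a $(\lambda,2C')$-Stein sequence with $|x_j|\to\infty$. ∎

### A.4 Proof of Theorem 3: Escape for Student Targets

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Here $\sigma=d$ and

$$b(x)=-\frac{(f+d)x}{f+|x|^2},\qquad\nabla\Phi(z)=-\frac z{\langle z\rangle^3},\qquad-\Delta\Phi(z)=\frac{d-3}{\langle z\rangle^3}+\frac3{\langle z\rangle^5}>0 .$$

**The first point.** From (2),

$$J_2(x)-d=|b(x)|\big(|b(x)|-2|x|\langle x\rangle^{-3}\big)-2\Delta\Phi(x).$$

If $\langle x\rangle\ge2$ this is positive, because $|b(x)|\ge|x|\langle x\rangle^{-2}$. If $\langle x\rangle\le2$ it is at least $-|x|^2\langle x\rangle^{-6}+6\langle x\rangle^{-5}>0$. Also $\langle x\rangle^2(J_2(x)-d)\to(f+d)^2$ at infinity. Hence, for some $c_1>0$,

$$J_2(x)\ge d+2c_1\langle x\rangle^{-2}\quad\text{for all }x .$$

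**A distant point.** We claim that, for some $R_1$ and $C_1$,

$$k_0(x,y)\ge-C_1|y|^{-1}\langle x\rangle^{-2}\qquad\text{for all }x\text{ and all }|y|\ge R_1 .$$

We have $|z||\nabla\Phi(z)|\le\Phi(z)$ and $\|\nabla b(x)\|_{\rm op}\le(f+d)/(f+|x|^2)$. So for $|z|\le\epsilon|y|$,

$$|y|^2k_0(x,y)\ge\Phi(z)\big((f+d)^2-(f+d)-o(1)\big)\quad\text{as }\epsilon\to0,\ |y|\to\infty .$$

Fix $\epsilon$ and $R_1$ so that the right side is non-negative. If $|z|>\epsilon|y|$, then $|z|\ge c(|y|+\langle x\rangle)$, and the claim follows from

$$k_0(x,y)\ge-\frac C{\langle x\rangle|y||z|}-\frac C{|z|^2}\Big(\frac1{\langle x\rangle}+\frac1{|y|}\Big).$$

**Induction.** Suppose that $|x_i|\ge\frac12(c_1/\delta_i)^{1/2}$ for $2\le i<j$. For small $\eta$, these points lie beyond $R_1$ and satisfy $C_1\sum_{2\le i<j}|x_i|^{-1}\le c_1$. Then $J_j(x)\ge d+c_1\langle x\rangle^{-2}$ for all $x$.

Since $J_j\to d$ at infinity, we have $J_j(x_j)\le d+\delta_j$. Therefore $\langle x_j\rangle^2\ge c_1/\delta_j$. For small $\eta$ this gives $|x_j|\ge\frac12(c_1/\delta_j)^{1/2}$, completing the induction. ∎

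### A.5 Proof of Theorem 4: Moments of Stein Points

Until Section A.5.4 we use only the following consequence of Lemma 6:

$$J_j(x_j)\le A\quad\text{for }j\le n,\qquad\text{and hence}\qquad E_j\le An\quad\text{for }j\le n. \tag{8}$$

Throughout, $n$ is sufficiently large and all indices are at most $n$.

#### A.5.1 Cases (a) and (b)

By (4), $\sum_i|x_i|^2\le Cn$. Together with Lemma 8, this proves weak convergence and case (a).

Given $q$, set $\zeta=1/(4(q+d))$. Summing (5) over dyadic shells, with $K=q+1$, gives

$$\frac1n\sum_{R\le|x_i|\le n^\zeta}|x_i|^q\le C\big(n^{-1/4}+R^{-1}\big).$$

To prove convergence in $W_q$, it is therefore enough to show that

$$\sum_{|x_i|>n^\zeta}|x_i|^q=o(n). \tag{9}$$

In case (b), Lemma 9 and (8) give $\kappa^2|x_j|^2-Cne^{-c|x_j|}\le A$ whenever $|x_j|$ is large. Hence $\max_j|x_j|=O(\log n)$, and the sum in (9) is eventually empty.

#### A.5.2 Two Estimates for Long-Range Kernels

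Fix $\epsilon\in(0,1)$, put $r=n^\epsilon$, and call the points with $|x_i|\le r$ the *core*. By (5),

$$\sum_{r<|x_i|\le R}|x_i|\le C_\epsilon\sqrt n\,R^{d/2}\qquad(R\ge r). \tag{10}$$

The core contains almost all of the points. The first estimate shows that, through cancellation, its effect on a slowly varying field is only of order $\sqrt n\,r^d$.

**Lemma 10 (Cancellation in the Core).** *Let $K=\lceil1/\epsilon\rceil$. For every $j\le n$ and every smooth vector field $h$,*

$$\Big|\sum_{i\le j,\ |x_i|\le r}\mathcal Th(x_i)\Big|\le C_\epsilon\sqrt n\,r^d\,[h],\qquad[h]=\max_{|a|\le K+1}r^{2|a|}\sup_{|y|\le r}|\partial^ah(y)| .$$

*Proof.* Assume $[h]=1$. Take a real band-limited function $\chi_0$ with $\chi_0(0)=1$, and put $\chi=1-(1-\chi_0)^{K+1}$. Then $\chi$ is band-limited and $\chi(v)=1+O(|v|^{K+1})$.

Let $\pi$ be the Taylor polynomial of degree $K$ of $v\mapsto h(r^2v)$ at zero. Its coefficients are bounded by one. Put $g(y)=(\chi\pi)(y/r^2)$. The Fourier transform of $g$ is supported in a ball that depends only on $K$, and $\|g\|_{L^2}\le C_\epsilon r^d$. By (7),

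$$\Big|\sum_{i\le j}\mathcal Tg(x_i)\Big|\le C_\epsilon\sqrt n\,r^d .$$

The derivatives of $g-h$ of order at most $K$ vanish at zero. Those of order $K+1$ are $O(r^{-2K-2})$ on $|y|\le r$. Hence $|\mathcal T(g-h)|\le C_\epsilon r^{-K}\le C_\epsilon/n$ on the core.

Outside the core, $|\mathcal Tg(y)|\le C_\epsilon|y|(1+|y|/r^2)^{-d}$. By (5), these points contribute at most

$$C_\epsilon\sum_{R\in\{r,2r,4r,\dots\}}\big(\sqrt n\,R^{d/2}+nR^{-K}\big)(1+R/r^2)^{-d}\le C_\epsilon\sqrt n\,r^d .$$

Adding the three bounds proves the lemma. ∎

The second estimate bounds $E(I)$ from below in terms of whole shells. Define

$$I_M=\{i:|x_i|\ge2^M\},\qquad Q_m=\sum_{2^m\le|x_i|<2^{m+1}}|x_i| ,$$

and

$$V^t(I)=\sum_{i\in I}e^{-t|x_i|^2}(b_i-2tx_i),\qquad H^t(I)=\sum_{i\in I}e^{-t|x_i|^2}\big(-b_i\cdot x_i-d+2t|x_i|^2\big).$$

The coordinates of $V^t(I)$ are the values of $g\mapsto\sum_{i\in I}\mathcal Tg(x_i)$ at the $d$ fields $e^{-t|y|^2}\mathbf e_a$. Its value at $-ye^{-t|y|^2}$ is $H^t(I)$. These $d+1$ fields are orthogonal in the Gaussian RKHS, with squared norms $1$ and $d/(2t)$ respectively. Bessel's inequality gives

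$$E^t(I)\ge|V^t(I)|^2+\frac{2t}d\,H^t(I)^2. \tag{11}$$

Suppose that $I\supseteq I_M$ and that all points indexed by $I$ lie outside a sufficiently large fixed ball. By dissipativity, each term of $H^t(I)$ is at least $\frac\kappa2|x_i|^2e^{-t|x_i|^2}$. Hence

$$H^t(I)^2\ge c\sum_{m\ge M}4^me^{-8t4^m}Q_m^2,\qquad\text{and we note that}\quad\int te^{-8t4^m}\nu(\mathrm dt)=|\gamma'(8\cdot4^m)| . \tag{12}$$

#### A.5.3 Case (c): The IMQ Kernel

We use the hole-filling device of Widman (1971). In this section, constants without the subscript $\epsilon$ depend only on $P$ and $k$. Let $M_0$ be the least integer with $2^{M_0}\ge2r^2$. For $M\ge M_0$, put

$$a_m=2^{-ms/2}Q_m,\qquad U_M=\sum_{m\ge M}a_m^2 .$$

**Lower bounds.** Apply (4) to the points indexed by $I_M$, and integrate (11) and (12) against $\nu$. Since $4^m|\gamma'(8\cdot4^m)|\asymp2^{-ms}$, for large $n$ we obtain

$$E(I_M)\ge c\sum_{i\in I_M}|x_i|^2\ge2A|I_M|,\qquad E(I_M)\ge cU_M. \tag{13}$$

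**Attraction by the inner points.** Let $|x|\ge2^M$. Then $k_0(x,\cdot)=\mathcal Th$ for

$$h(y)=\Phi(x-y)b(x)+(\nabla\Phi)(x-y),$$

and $[h]\le C_\epsilon|x|^{1-s}$. Lemma 10 therefore controls the core.

For $r<|y|\le|x|$ we have $k_0(x,y)\ge-C|y||x|^{1-s}$. Indeed, if $|z|\le c_0|x|$ this follows from Lemma 9. Otherwise it follows from (2), using $|z||\nabla\Phi|+|\Delta\Phi|\le C\Phi$ and $\Phi(z)\le C|x|^{-s}$. With (10), we conclude that for every $j$,

$$-\sum_{i<j,\ i\notin I_M}k_0(x_i,x)\le C|x|^{1-s}B_M,\qquad B_M=C_\epsilon\sqrt n\,r^d+\sum_{M_0\le m<M}Q_m .$$

**Upper bound.** Build up $E(I_M)$ in the order in which its points were selected. With $\tau_M=2^{-Ms/2}B_M$,

$$\begin{aligned}E(I_M)&=\sum_{j\in I_M}\Big(J_j(x_j)-2\sum_{i<j,\ i\notin I_M}k_0(x_i,x_j)\Big)\\&\le A|I_M|+CB_M\sum_{m\ge M}2^{-ms}Q_m\;\le\;A|I_M|+C\tau_M\sqrt{U_M}.\end{aligned}$$

Comparison with (13) gives

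$$U_M+\sum_{i\in I_M}|x_i|^2\le C_1\tau_M^2, \tag{14}$$

where $C_1$ depends only on $P$ and $k$.

**Iteration.** Let $\varrho=2^{-s/2}$ and $C_2=\varrho^2/(1-\varrho)$. Since $\tau_{M+1}=\varrho(\tau_M+a_M)$, we have $\tau_{M+1}^2\le\varrho\tau_M^2+C_2a_M^2$. By (14), the quantity $Y_M=\tau_M^2+C_2U_M$ is at most $(1+C_1C_2)\tau_M^2$. Hence

$$Y_{M+1}\le Y_M-(1-\varrho)\tau_M^2\le2^{-\theta}Y_M,\qquad2^{-\theta}:=1-\frac{1-\varrho}{1+C_1C_2}.$$

The exponent $\theta>0$ does not depend on $\epsilon$ or $A$. As $Y_{M_0}\le C_\epsilon nr^{2d}$, it follows that

$$\sum_{i\in I_M}|x_i|^2\le C_\epsilon\,n^{1+2(d+\theta)\epsilon}\,2^{-\theta M}\qquad(M\ge M_0).$$

For $q<2+\theta$ and $\epsilon<\zeta/2$, summation over shells bounds the left side of (9) by $C_\epsilon n^{1+2(d+\theta)\epsilon-\zeta(2+\theta-q)}$. Taking $\epsilon$ small proves (c).

#### A.5.4 Case (d): The Inverse Log Kernel

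The attraction exerted by the inner points no longer decays geometrically across shells. To leading order, however, it depends only on the sum of their scores. We use the near-minimality (3) to control that sum.

Take $q=2$ and $\epsilon=1/(10(d+2)(d+3))$. Constants may now depend on $\epsilon$, $A$ and $\delta$. Let $M_0$ be the least integer with $2^{M_0}\ge r^{d+3}$, so that $2^{M_0}=o(n^\zeta)$. Since $\sum_i|x_i|^2\le Cn$, we can choose $M_1$ with $\sqrt n\le2^{M_1}\le C\sqrt n$ and $|x_i|<2^{M_1}$ for all $i$.

Put $w=(\log n)^{\beta-1}$. For $r\le|z|\le n$,

$$|z|^2|\gamma'(|z|^2)|\asymp w,\qquad|\partial^a\Phi(z)|\le C_aw|z|^{-|a|}\quad(|a|\ge1). \tag{15}$$

Our choice of $\epsilon$, together with (10), gives

$$\sqrt n\,r^{d+2}+\sum_{r<|x_i|<2^{M_0}}|x_i|^2\le Cn^{11/20}. \tag{16}$$

**Bounding the shells.** For $t\le t_0=r^{-2d-4}$, the field $h(y)=-ye^{-t|y|^2}$ has $[h]\le Cr^2$. By Lemma 10, $tH^t(\text{core})^2\le Cn$. Let $I$ index the points outside the core. Applying (11) to all $n$ points then gives

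$$\int_{t\le t_0}t\,H^t(I)^2\,\nu(\mathrm dt)\le Cn .$$

For $M_0\le m<M_1$, the range $t>t_0$ contributes at most $Cne^{-8r^2}=o(w)$ to $4^m\int te^{-8t4^m}\nu(\mathrm dt)\asymp w$. Hence (12) yields

$$w\sum_{m\ge M_0}Q_m^2\le Cn. \tag{17}$$

**Approximating the interaction.** For $n^{1/4}\le|x|\le2^{M_1}$, define the remainder

$$e(x,y)=k_0(x,y)-\min\{\Phi(x),\Phi(y)\}\,b(x)\cdot b(y).$$

On the core, $e(x,\cdot)=\mathcal Th$ with $h(y)=(\Phi(x-y)-\Phi(x))b(x)+(\nabla\Phi)(x-y)$. By (15), $[h]\le Cwr^2$. Lemma 10 and (16) then give

$$\Big|\sum_{i\le j,\ |x_i|\le r}e(x,x_i)\Big|\le Cwn^{11/20}. \tag{18}$$

Now let $r<|y|\le2^{M_1}$. If $|z|>c_0|x|$, then $|z|$ is comparable to $\max(|x|,|y|)$ and differs from it by at most $\min(|x|,|y|)$. So (2) and (15) give $|e(x,y)|\le Cw\min(|x|,|y|)^2$.

If $|z|\le c_0|x|$, then $|y|\asymp|x|$ and $b(x)\cdot b(y)\ge0$, so

$$-C\le e(x,y)\le C+C|x|^2\big(\Phi(z)-\Phi(2x)\big).$$

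In both cases,

$$e(x,y)\ge-Cw\min(|x|,|y|)^2. \tag{19}$$

A matching upper bound holds on average. Let $n^{2/5}\le\rho\le\sqrt n$. By Fubini's theorem and the bound $|z||\nabla\Phi(z)|\le C\log^{\beta-1}(2+|z|)$,

$$\int_{|z|\le2\rho}\big(\Phi(z)-\gamma(4\rho^2)\big)\,\mathrm dz\le C\int_0^{2\rho}v^{d-1}\log^{\beta-1}(2+v)\,\mathrm dv\le Cw\rho^d .$$

Thus, if $x$ is uniform on a ball of radius $c\rho$ contained in $\{\rho/8\le|x|\le\rho\}$, then

$$\mathbb E\,e(x,y)\le Cw\min(\rho,|y|)^2. \tag{20}$$

**Fixing a cut.** Let $\rho=2^M\in[n^{2/5},\,w\sqrt n]$. Call a point *inner* if $|x_i|<\rho$ and *outer* otherwise. All constants below are uniform in $M$. Define

$$X=X_M=\rho+\frac w\rho\Big(n^{11/20}+\sum_{|x_i|>r}\min(|x_i|,\rho)^2\Big).$$

Set $\varphi=\gamma(\rho^2)$, $\Phi_\rho(x)=\gamma(\rho^2+|x|^2)$ and $v(x)=\Phi_\rho(x)b(x)+\nabla\Phi_\rho(x)$. For $\rho\le|x|\le2^{M_1}$, (15) gives

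$$|v(x)-\Phi(x)b(x)|\le Cw\rho,\qquad|v(x)|\le C\varphi|x| . \tag{21}$$

We track the quantities

$$S_j=\sum_{i\le j,\ \rm inner}b_i,\qquad V_j=\sum_{i\le j,\ \rm outer}v(x_i),\qquad u_j=\varphi S_j+V_j,\qquad Z_j=|u_j|+w|S_j| .$$

Let $n^{1/4}\le|x|\le\rho$. The vector $\sum_{i\le j}\min\{\Phi(x),\Phi(x_i)\}b_i$ differs from $\Phi(x)S_j+V_j$ by at most

$$Cw\sum_{|x|<|x_i|<\rho}|x_i|\log\frac{|x_i|}{|x|}+Cw\rho|I_M|\le\frac{C\rho X}{|x|}.$$

With (18) and (19), this shows that

$$F_j(x)\ge b(x)\cdot G_j(x)-C\rho X,\qquad G_j(x):=u_j+(\Phi(x)-\varphi)S_j. \tag{22}$$

Similarly, on the balls in (20), $\mathbb E\,F_j(x)\le\mathbb E[b(x)\cdot G_j(x)]+C\rho X$.

**Using near-minimality.** The field $G_j$ depends only on $|x|$. By (15), its values at radii $\rho/4$ and $\rho/2$ differ by a vector of length $\asymp w|S_j|$, and each differs from $u_j$ by $O(w|S_j|)$. So at one of these two radii, $|G_j|\ge cZ_j$.

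Take $x$ at that radius in the direction of $G_j$. Dissipativity gives $b(x)\cdot G_j(x)\le-c\rho Z_j$. The function $b\cdot G_j$ has gradient $O(Z_j)$ on $\{\rho/8\le|x|\le\rho\}$, so a bound of the same form holds on a ball of radius $c\rho$ about $x$. Averaging over this ball, and using $k_0(x,x)\le C\rho^2\le C\rho X$, we get

$$\inf J_{j+1}\le-c\rho Z_j+C\rho X .$$

On the other hand, for $n^{1/4}\le|x|\le\rho$, (22) gives

$$J_{j+1}(x)\ge-C|x|\big(1+\log(\rho/|x|)\big)Z_j-C\rho X .$$

For $|x|<n^{1/4}$, the Cauchy–Schwarz inequality gives $J_{j+1}(x)\ge-2\sqrt{E_j\,k_0(x,x)}\ge-Cn^{3/4}\ge-C\rho X$.

Comparing these bounds through (3), we find a constant $\Lambda>1$ such that

$$Z_j\ge\Lambda X\quad\Longrightarrow\quad|x_{j+1}|\ge\rho/\Lambda. \tag{23}$$

Call the inner points with $|x_i|\ge\rho/\Lambda$ *shallow*, and the other inner points *deep*. By the definition of $X$,

$$\sum_{\rm shallow}|x_i|\le CX/w. \tag{24}$$

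We have $S_0=0$, and one step changes $S_j$ by at most $C\rho$. While $w|S_j|\ge\Lambda X$, (23) shows that only shallow points can change $S_j$. Looking back to the last time at which $w|S_j|<\Lambda X$ and using (24), we conclude that

$$w|S_j|\le CX\qquad\text{for all }j\le n. \tag{25}$$

**A Lyapunov function.** If $x_{j+1}$ is deep, then (23) shows that both $u_j$ and $u_{j+1}=u_j+\varphi b_{j+1}$ lie in the ball $\mathcal B=\{|u|\le\Lambda'X\}$, for a suitable constant $\Lambda'$. Let $\Pi$ be the projection onto $\mathcal B$, and let $\psi(u)=|u-\Pi u|^2$. Then

$$\psi(u+u')\le\psi(u)+2u'\cdot(u-\Pi u)+|u'|^2. \tag{26}$$

Define

$$\mathcal E_j=E(I_M\cap\{1,\dots,j\})+\frac{\psi(u_j)-|V_j|^2}\varphi,\qquad\mathcal E_0=0 .$$

We bound the increment of $\mathcal E_j$ according to the position of $x=x_{j+1}$.

- *Deep.* Here $\psi(u_j)=\psi(u_{j+1})=0$, so the increment is zero.

- *Shallow.* From $J_{j+1}(x)\le A$, (22) and (25), we get $b(x)\cdot u_j\le C\rho X$. By (26), the increment is at most $2b(x)\cdot(u_j-\Pi u_j)+\varphi|b(x)|^2\le C|x|X$.

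- *Outer.* Write $v=v(x)$. The first term of $\mathcal E_j$ increases by $J_{j+1}(x)-2\sum_{i\le j,\ \rm inner}k_0(x_i,x)$. By (18), (19), (21) and (25), this is at most $-2v\cdot S_j+C\rho X$. By (26), the second term increases by at most $2v\cdot(u_j-\Pi u_j-V_j)/\varphi$. Since $u_j-V_j=\varphi S_j$, the terms in $S_j$ cancel. The increment is therefore at most $-2v\cdot\Pi u_j/\varphi+C\rho X\le C|x|X$.

Summing over $j$ and using (24) and $\psi\ge0$, we obtain

$$E(I_M)-\frac{|V_n|^2}\varphi\le CX\Big(\frac Xw+\sum_{m\ge M}Q_m\Big). \tag{27}$$

To bound the left side from below, note that $V_n=\int e^{-t\rho^2}V^t(I_M)\,\nu(\mathrm dt)$ and $\varphi=\int e^{-t\rho^2}\nu(\mathrm dt)$. By the Cauchy–Schwarz inequality, the left side of (27) is at least

$$\int\big(E^t(I_M)-e^{-t\rho^2}|V^t(I_M)|^2\big)\,\nu(\mathrm dt).$$

By (11), the integrand is at least $\frac{2t}dH^t(I_M)^2$, and it is also at least $(1-e^{-t})E^t(I_M)$. Apply (12) to the first bound. To the second, apply (4) for the radial kernel whose mixing measure is proportional to $(1-e^{-t})\nu(\mathrm dt)$. Averaging the two results gives

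$$E(I_M)-\frac{|V_n|^2}\varphi\ge cw\sum_{m\ge M}Q_m^2+c\sum_{i\in I_M}|x_i|^2 .$$

The sum over $m$ in (27) has at most $M_1-M$ non-zero terms. Using $CXQ_m\le cwQ_m^2+C'X^2/w$ for each of them, we arrive at

$$\sum_{i\in I_M}|x_i|^2\le C(M_1-M)\frac{X_M^2}w. \tag{28}$$

**Summing over cuts.** By (16),

$$X_M\le2^M+Cw\Big(2^{-M}n^{11/20}+\sum_{m\ge M_0}2^{-|m-M|}Q_m\Big).$$

Young's convolution inequality and (17) give $\sum_MX_M^2/w\le Cn$, where the sum runs over $n^{2/5}\le2^M\le w\sqrt n$. For each such $M$, the left side of (28) is at least $\sum_{|x_i|\ge w\sqrt n}|x_i|^2$. Hence

$$\Big(\sum_M\frac1{M_1-M}\Big)\sum_{|x_i|\ge w\sqrt n}|x_i|^2\le Cn .$$

The integer $M_1-M$ ranges from $O(\log\log n)$ to at least $c\log n$. The first factor is therefore at least $c\log\log n$, and the second is $O(n/\log\log n)$.

Finally, (17) gives $Q_m\le C\sqrt{n/w}$, so

$$\sum_{2^{M_0}\le|x_i|<w\sqrt n}|x_i|^2\le Cw\sqrt n\cdot\sqrt{n/w}=Cn\sqrt w=o(n).$$

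This proves (9) for $q=2$, and completes the proof of Theorem 4. ∎

### A.6 Proof of Corollary 5: Moments under Stein Thinning

The minimum of $J_j$ over the candidates is at most its average over them. By the Cauchy–Schwarz inequality,

$$J_j(x_j)\le B+2\sqrt{E_{j-1}B/N}.$$

If $E_{j-1}\le9B(j-1)$, the right side is at most $7B$. By induction, (8) holds with $A=9B$. Sections A.5.1–A.5.3 use only (8) and treat each $n$ separately, so they apply without change. ∎
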